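\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\op{\mathrm{op}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}

\begin{document}

\title{On the Linear Programming Bound for Convolutional Neural Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stability of a convolutional neural network (CNN) can be measured by its Lipschitz bound. Zou, Balan and Singh showed that a linear program, built from three Bessel bounds per layer, gives such a bound for a general feed-forward CNN. In this paper their theorem is proved by one energy estimate that serves both kinds of layer and all three types of merge. The key point is that the Bessel bounds of every layer come from a weighted filter matrix, whose Gram matrix is diagonal when the layer merges channels. In addition, the linear program is solved by a scalar recursion, and its value is shown to be attained by a network with the same Bessel bounds.
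\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{convolutional} neural network (CNN) extracts features from a signal by alternating filters with pointwise nonlinearities. A Lipschitz bound limits how far these features can move when the signal is perturbed, and it is therefore a basic tool in the study of stability.

For the scattering transform, Mallat \cite[Proposition 2.5]{Mallat12} proved that the feature map is nonexpansive, by following the energy of a difference of two signals from layer to layer. The argument is extended to semi-discrete frames and Lipschitz nonlinearities in \cite[Proposition 4]{WB18}. For trained networks, \cite[Section 4.3]{Szegedy13} bounds each convolutional layer by the norms of its filter matrices in the frequency domain. In \cite[Section 3]{BSZ18}, the authors allow channels to be merged, and they prove separate theorems for $p$-norms and for products of two channels. More recent work \cite{PGA24} combines dynamic programming with semidefinite programs to obtain bounds for discrete networks.

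The result studied here is Theorem III.1 of Zou, Balan and Singh \cite{ZBS}. It allows features to leave the network at every layer and channels to be merged by sums, $p$-norms and products. The Lipschitz bound is the value of a linear program. The simplest proof known to us is the original one \cite[Appendix A]{ZBS}. That proof makes one computation for layers without merging and four more for the merges (sums, $p\le 2$, $p>2$, and products). The latter four must then be combined with the filters and dilations in a second layer estimate.

We replace these computations by a single one, using two observations.
\begin{itemize}
\item A layer with merging has a \emph{filter matrix} too, with at most one nonzero entry in each row. After the rows are weighted, its Bessel bounds control the same quadratic forms as those of a layer without merging. Hence no second layer estimate is needed.
\item Every \emph{merge} is $1$-Lipschitz for an $\ell^p$-norm, with $p=1$ for sums and products. This is a fact about finitely many numbers. Using it before integration removes the separate $L^2$ estimates.
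\end{itemize}
The simplification lies in this reduction; the individual inequalities are standard. The pointwise bound for $p$-norms is used in \cite[Lemma 3.1]{BSZ18}, and the bound for products is familiar from proofs of the central limit theorem \cite[Section 27]{Bill95}. The last step, which reads the energies as a feasible point of the program, is that of \cite{ZBS}. We rely on no result from these sources. The only tools are Plancherel's theorem, a linear change of variables, and the elementary properties of $\ell^p$-norms.

Signals are real or complex functions in $L^2(\RR^d)$, and the Fourier transform is normalized by $\hat f(\omega)=\int f(x)e^{-2\pi i\omega\cdot x}dx$. A filter is a tempered distribution $g$ with $\hat g\in L^\infty(\RR^d)$, acting by $\widehat{g\ast f}=\hat g\hat f$. We write $\abs{v}_p$ for the $\ell^p$-norm of a finite vector, $\abs{v}=\abs{v}_2$, and $\norm{\cdot}_{\op}$ for the Euclidean operator norm. For a tuple of signals $h=(h_n)_n$ we put $\norm{h}_2^2=\sum_n\norm{h_n}_2^2=\int|\hat h(\omega)|^2d\omega$.

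Section \ref{sec:layers} recalls the network model. Section \ref{sec:bound} states the theorem, followed by an explicit solution of the linear program, and Section \ref{sec:examples} applies that solution to two examples. The proof of the theorem is Appendix \ref{app:main}, which depends only on the definitions.

\section{Defining the layers}\label{sec:layers}

We use the model of \cite[Section II]{ZBS}. A CNN has $M$ layers. Layer $m$ receives a tuple $h^{(m)}$ of $n_m$ signals, where $h^{(1)}=f$ is the input of the network. It emits the \emph{features}
\[
f^{(m)}=\big(\phi_{m,n}\ast h^{(m)}_n\big)_{n=1}^{n_m},
\]
where the $\phi_{m,n}$ are \emph{pooling filters}, possibly zero. If $m<M$, it also passes a \emph{hidden output} $h^{(m+1)}$ to the next layer. The last layer has pooling filters only.

When a single layer is discussed we drop $m$, and write $h$ for its input, $h'$ for its hidden output, and $\hat\Psi=\diag(\hat\phi_n)$. The hidden output is formed from finitely many channels $j$. Each channel has an invertible $d\times d$ dilation matrix $D_j$ and a $1$-Lipschitz scalar nonlinearity $\sigma_j$. There are two kinds of layer.

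\subsection{A layer without merging}

Here we are given an array of filters $T=(T_{j,n})$, and
\[
h'_j(x)=\sigma_j\big((T\ast h)_j(D_jx)\big),\qquad (T\ast h)_j=\sum_n T_{j,n}\ast h_n .
\]
With $\Delta=\diag(\abs{\det D_j}^{-1/2})$, the three \emph{Bessel bounds} of the layer are
\begin{equation}\label{eq:besselA}
B^{(1)}=\esssup_\omega\norm{\begin{bmatrix}\Delta\hat T(\omega)\\ \hat\Psi(\omega)\end{bmatrix}}_{\op}^2,\qquad
B^{(2)}=\esssup_\omega\big\lVert\Delta\hat T(\omega)\big\rVert_{\op}^2,\qquad
B^{(3)}=\esssup_\omega\big\lVert\hat\Psi(\omega)\big\rVert_{\op}^2 .
\end{equation}

\subsection{A layer with merging}

Here channel $j$ applies a filter $g_j$ to one input $h_{n(j)}$ and produces
\[
s_j(x)=\sigma_j\big((g_j\ast h_{n(j)})(D_jx)\big).
\]
The channels are partitioned into groups. Each group $G$ yields one hidden output $h'_G$, by one of three pointwise rules:
\[
\text{Type I: }\ \sum_{j\in G}s_j,\qquad
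\text{Type II: }\ \abs{(s_j)_{j\in G}}_p\quad(1\le p\le\infty),\qquad
\text{Type III: }\ \prod_{j\in G}s_j .
\]
In a group of Type III it is required that $\norm{\sigma_j}_\infty\le1$. The type and the exponent may vary from group to group. A channel in a group of size $K$ has the \emph{multiplier}
\begin{equation}\label{eq:mult}
l_j=K\quad\text{(Types I and III)},\qquad l_j=K^{\max\{0,\,2/p-1\}}\quad\text{(Type II)} .
\end{equation}
With $\gamma_n=\sum_{j:\,n(j)=n}l_j\abs{\det D_j}^{-1}\abs{\hat g_j}^2$, the Bessel bounds of the layer are
\begin{equation}\label{eq:besselB}
B^{(1)}=\max_n\big\lVert\gamma_n+|\hat\phi_n|^2\big\rVert_\infty,\qquad
B^{(2)}=\max_n\norm{\gamma_n}_\infty,\qquad
B^{(3)}=\max_n\big\lVert\hat\phi_n\big\rVert_\infty^2 .
\end{equation}
For dilation by a scalar $D>0$, the determinant factor is the factor $D^{-d}$ written in \cite{ZBS}.

\section{Deriving the Lipschitz bound}\label{sec:bound}

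The feature map of the network is $\Phi(f)=(f^{(1)},\dots,f^{(M)})$. A tilde will mark the signals generated by a second input $\tilde f$. As in \cite{ZBS}, a number $L$ is called a \emph{Lipschitz bound} if
\[
\sum_{m=1}^M\big\lVert f^{(m)}-\tilde f^{(m)}\big\rVert_2^2\le L\,\big\lVert f-\tilde f\big\rVert_2^2
\qquad\text{for all } f,\tilde f\in L^2(\RR^d).
\]

\begin{theorem}[{\cite[Theorem III.1]{ZBS}}]\label{thm:main}
Let a CNN as in Section \ref{sec:layers} have Bessel bounds $B_m^{(1)},B_m^{(2)},B_m^{(3)}$ in layer $m$, for $1\le m\le M$. Then $\Phi$ is Lipschitz continuous, and the optimal value $L_*$ of the linear program
\begin{equation}\label{eq:lp}
\begin{aligned}
\max\quad&\sum_{m=1}^M z_m\\
\textup{s.t.}\quad& y_0=1,\qquad y_m,z_m\ge0,\\
& y_m+z_m\le B_m^{(1)}y_{m-1},\quad y_m\le B_m^{(2)}y_{m-1} &&(1\le m<M),\\
& z_m\le B_m^{(3)}y_{m-1} &&(1\le m\le M)
\end{aligned}
\end{equation}
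is a Lipschitz bound.
\end{theorem}

Appendix \ref{app:main} contains the whole proof.

\begin{remark}
The model takes all signals to be in $L^2$. This is automatic when every $\sigma_j(0)=0$, by estimate (\ref{eq:energy}) below with $\tilde h=0$. If some $\sigma_j(0)\neq0$, one must first specify how filters act on constants. Let each filter $g$ multiply constants by a fixed scalar, which is $\int g$ when $g\in L^1$. The zero input then generates constant signals. By (\ref{eq:energy}) and induction on the layer, any other input generates the same constants plus $L^2$ functions. Since the proof integrates only differences of signals, it covers this case unchanged.
\end{remark}

A particular network may admit a smaller bound than $L_*$. It is stated in \cite{ZBS}, without proof, that $L_*$ cannot be improved when only the Bessel bounds are known. The next result confirms this and computes $L_*$. It is not needed for Theorem \ref{thm:main}.

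\begin{proposition}\label{prop:rec}
In the setting of Theorem \ref{thm:main}, put $L_M=B_M^{(3)}$ and, for $m=M-1,\dots,1$,
\begin{equation}\label{eq:rec}
L_m=\begin{cases}
B_m^{(1)}+(L_{m+1}-1)B_m^{(2)}, & \text{if } L_{m+1}\ge1,\\[2pt]
L_{m+1}B_m^{(1)}+(1-L_{m+1})B_m^{(3)}, & \text{if } L_{m+1}<1 .
\end{cases}
\end{equation}
Then $L_*=L_1$. Moreover, some linear CNN with the same Bessel bounds has $L_*$ as its smallest Lipschitz bound.
\end{proposition}

The recursion is an instance of backward dynamic programming, a method applied to Lipschitz estimation in \cite{PGA24}. It also yields the two explicit estimates of \cite[Corollaries III.2 and III.3]{ZBS}.

\begin{corollary}\label{cor:explicit}
In the setting of Theorem \ref{thm:main}, both
\[
\prod_{m=1}^M\max\{1,B_m^{(1)}\}\qquad\text{and}\qquad\sum_{m=1}^M B_m^{(3)}\prod_{k=1}^{m-1}B_k^{(2)}
\]
are Lipschitz bounds.
\end{corollary}

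The proposition and the corollary are proved in Appendix \ref{app:rec}.

\section{Examples}\label{sec:examples}

\subsection{A network with features in the last layer only}

If the pooling filters vanish for $m<M$, then $B_m^{(3)}=0$ and $B_m^{(1)}=B_m^{(2)}$ in those layers. Both lines of (\ref{eq:rec}) read $L_m=B_m^{(2)}L_{m+1}$. We recover the usual product bound $L_*=B_M^{(3)}\prod_{m<M}B_m^{(2)}$.

\subsection{A network with all three types of merge}

For the four-layer network of \cite[Section IV-B]{ZBS}, the reported triples $(B_m^{(1)},B_m^{(2)},B_m^{(3)})$ are
\[
(2e^{-1/3},1,1),\qquad(2e^{-1/3},1,1),\qquad(2,2,1),\qquad(1,0,1).
\]
The recursion gives $L_4=1$, $L_3=2$, $L_2=1+2e^{-1/3}$ and $L_*=4e^{-1/3}$. This is the exact form of the value $2.866$ found there.

\section{Conclusion}

The two kinds of layer in \cite{ZBS} are instances of one construction: a filter matrix, followed by dilations and by pointwise maps that are nonexpansive from an $\ell^p$-norm. One energy estimate for this construction gives all the constraints of the linear program. The value of the program can be computed in one pass over the layers, and it is the best bound that the Bessel bounds alone can give.

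\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{The matrix of a layer.} Fix a layer. If it has merging, set $T_{j,n}=g_j$ for $n=n(j)$ and $T_{j,n}=0$ otherwise. If it has none, regard each channel as a Type I group of size one, so that $l_j=1$. In either case the hidden outputs are merges of the signals $s_j(x)=\sigma_j((T\ast h)_j(D_jx))$. Put
\[
A(\omega)=\diag\Big(\sqrt{l_j/\abs{\det D_j}}\Big)\,\hat T(\omega).
\]
For almost every $\omega$ and every vector $v$,
\begin{equation}\label{eq:forms}
|Av|^2+|\hat\Psi v|^2\le B^{(1)}|v|^2,\qquad |Av|^2\le B^{(2)}|v|^2,\qquad|\hat\Psi v|^2\le B^{(3)}|v|^2 .
\end{equation}
Indeed, without merging $A=\Delta\hat T$, and this is definition (\ref{eq:besselA}). With merging, $(Av)_j$ involves only $v_{n(j)}$. Hence $|Av|^2=\sum_n\gamma_n|v_n|^2$, while $|\hat\Psi v|^2=\sum_n|\hat\phi_n|^2|v_n|^2$, and (\ref{eq:besselB}) gives (\ref{eq:forms}) term by term.

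\smallskip
\emph{The energy estimate.} Let $h,\tilde h$ be two inputs of the layer, and let $u=h-\tilde h$. Consider a group $G$ of size $K$. Set $p=1$ if it has Type I or III, and let $q=\min\{p,2\}$. Then (\ref{eq:mult}) reads $l_j=K^{2/q-1}$ for every type. At each point $x$, the vector $w=(s_j-\tilde s_j)_{j\in G}$ satisfies
\begin{equation}\label{eq:point}
\big|h'_G-\tilde h'_G\big|\le\abs{w}_p\le\abs{w}_q\le K^{1/q-1/2}\abs{w}_2 .
\end{equation}
For a sum or a $p$-norm, the first step is the triangle inequality. For a product, replace the factors $s_j$ by $\tilde s_j$ one at a time: each replacement changes the product by at most $|w_j|$, because the other factors have modulus at most $1$. The second step holds since $q\le p$, and the third is H\"older's inequality.

Square (\ref{eq:point}), sum over the groups and integrate. Each channel lies in exactly one group, and $|w_j(x)|\le|(T\ast u)_j(D_jx)|$ since $\sigma_j$ is $1$-Lipschitz. A change of variables and Plancherel's theorem then give
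\begin{equation}\label{eq:energy}
\big\lVert h'-\tilde h'\big\rVert_2^2
\le\sum_j l_j\int\abs{(T\ast u)_j(D_jx)}^2dx
=\sum_j\frac{l_j}{\abs{\det D_j}}\norm{(T\ast u)_j}_2^2
=\int|A\hat u|^2\,d\omega .
\end{equation}

\smallskip
\emph{The feasible point.} For $f\ne\tilde f$ and $1\le m\le M$, set
\[
y_{m-1}=\frac{\lVert h^{(m)}-\tilde h^{(m)}\rVert_2^2}{\lVert f-\tilde f\rVert_2^2},\qquad
z_m=\frac{\lVert f^{(m)}-\tilde f^{(m)}\rVert_2^2}{\lVert f-\tilde f\rVert_2^2},
\]
so that $y_0=1$. In layer $m$, the numerators of $y_{m-1}$ and $z_m$ equal $\int|\hat u|^2$ and $\int|\hat\Psi\hat u|^2$. For $m<M$, the numerator of $y_m$ is at most $\int|A\hat u|^2$ by (\ref{eq:energy}). Integrating (\ref{eq:forms}) with $v=\hat u(\omega)$ therefore gives the three constraints of (\ref{eq:lp}). Thus $(y,z)$ is feasible and $\sum_m z_m\le L_*$, which is the required inequality. Finally, $L_*$ is finite because the constraints bound each $y_m$ and $z_m$ by a multiple of $y_{m-1}$. \qed

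\section{Proofs of Proposition \ref{prop:rec} and Corollary \ref{cor:explicit}}\label{app:rec}

Write $a_m,b_m,c_m$ for $B_m^{(1)},B_m^{(2)},B_m^{(3)}$. Definitions (\ref{eq:besselA}) and (\ref{eq:besselB}) give $\max\{b_m,c_m\}\le a_m\le b_m+c_m$. In the last layer $b_M=0$ and $a_M=c_M$. For $m<M$, the two pairs
\begin{equation}\label{eq:pairs}
(b_m,\ a_m-b_m)\qquad\text{and}\qquad(a_m-c_m,\ c_m)
\end{equation}
therefore lie in $[0,b_m]\times[0,c_m]$ and have coordinate sum $a_m$. Let $(\eta_m,\zeta_m)$ be the first pair if $L_{m+1}\ge1$, and the second otherwise. Then (\ref{eq:rec}) becomes
\begin{equation}\label{eq:affine}
L_m=\zeta_m+\eta_mL_{m+1},
\end{equation}
and in particular every $L_m$ is nonnegative.

We first show that $L_*\le L_1$. Let $(y,z)$ be feasible, let $m<M$, and put $\lambda=L_{m+1}$. We have
\[
z_m+\lambda y_m=(y_m+z_m)+(\lambda-1)y_m=\lambda(y_m+z_m)+(1-\lambda)z_m .
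\]
Apply the constraints to the middle expression if $\lambda\ge1$, and to the last one if $\lambda<1$. This gives $z_m+L_{m+1}y_m\le L_my_{m-1}$. Adding these inequalities to $z_M\le L_My_{M-1}$, we obtain $\sum_m z_m\le L_1$.

Next we build a network that attains $L_1$. Give each layer one input and a pooling filter $\phi_m$. For $m<M$, add one channel with filter $g_m$, with identity dilation and identity nonlinearity. Choose $\hat g_m,\hat\phi_m\ge0$ so that $(\hat g_m^2,\hat\phi_m^2)$ equals $(\eta_m,\zeta_m)$ on $\{|\omega|\le1\}$, equals the other pair of (\ref{eq:pairs}) on $\{1<|\omega|\le2\}$, and vanishes elsewhere. Let $\hat\phi_M$ be $\sqrt{c_M}$ on the unit ball and zero outside it. The Bessel bounds of this network are exactly $a_m,b_m,c_m$. If $\hat f$ is the indicator function of the unit ball, then by (\ref{eq:affine})
\[
\frac{\sum_m\lVert f^{(m)}\rVert_2^2}{\norm{f}_2^2}
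=\sum_{m=1}^{M-1}\zeta_m\prod_{k<m}\eta_k+c_M\prod_{k<M}\eta_k=L_1 .
\]
Taking $\tilde f=0$, we see that every Lipschitz bound of this network is at least $L_1$. By Theorem \ref{thm:main}, $L_*$ is such a bound. Hence $L_*=L_1$, and it is the smallest one. This proves the proposition.

For the corollary, (\ref{eq:affine}) and the properties of the pairs (\ref{eq:pairs}) give
\[
L_m\le a_m\max\{1,L_{m+1}\}\qquad\text{and}\qquad L_m\le c_m+b_mL_{m+1}.
\]
Iterating each inequality from $L_M=a_M=c_M$ shows that $L_1$ is at most the stated product and at most the stated sum. \qed

\begin{thebibliography}{9}

\bibitem{Mallat12}
S.~Mallat, ``Group invariant scattering,'' \emph{Communications on Pure and Applied Mathematics}, vol.~65, no.~10, pp.~1331--1398, 2012.

\bibitem{WB18}
T.~Wiatowski and H.~B\"olcskei, ``A mathematical theory of deep convolutional neural networks for feature extraction,'' \emph{IEEE Transactions on Information Theory}, vol.~64, no.~3, pp.~1845--1866, 2018. arXiv:1512.06293.

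\bibitem{Szegedy13}
C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow, and R.~Fergus, ``Intriguing properties of neural networks,'' arXiv:1312.6199, 2013.

\bibitem{BSZ18}
R.~Balan, M.~Singh, and D.~Zou, ``Lipschitz properties for deep convolutional networks,'' \emph{Contemporary Mathematics}, vol.~706, pp.~129--151, 2018. arXiv:1701.05217.

\bibitem{PGA24}
P.~Pauli, D.~Gramlich, and F.~Allg\"ower, ``Lipschitz constant estimation for general neural network architectures using control tools,'' arXiv:2405.01125, 2024.

\bibitem{ZBS}
D.~Zou, R.~Balan, and M.~Singh, ``On Lipschitz bounds of general convolutional neural networks,'' arXiv:1808.01415, 2018.

\bibitem{Bill95}
P.~Billingsley, \emph{Probability and Measure}, 3rd~ed. New York: Wiley, 1995.

\end{thebibliography}

\end{document}
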